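# Resampled Confidence Regions Match Every Distribution-Free Method for Binary Classification at a Cubic Cost in Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamás and Csáji build exact confidence regions for the regression function of binary classification by rank tests in which all candidate models share one array of random numbers. We ask whether every distribution-free confidence procedure can be reproduced in this framework, and at what cost. Given any such procedure for $k$ observations, we construct a ranking whose exact region, computed from $O(k^3\log^2k)$ observations, has at most three times its radius with high probability. The model class and the metric are arbitrary, and one alternative sample is enough. For any fixed number of resamples the exponent $3$ is optimal among all ranking functions. If the models are bounded away from $\pm1$, the optimal exponent is $5/2$. With about $k$ resamples it drops to $2$, and no number of resamples lowers it further. The main tool is a one-sided uniform law of large numbers that needs no complexity assumption.

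## 1. Introduction

In binary classification the conditional law of the label is described by the regression function. Tamás and Csáji [1], continuing [2, 3] and the Sign-Perturbed Sums method [4], construct confidence regions for this function by resampling. Each candidate model generates $m-1$ alternative label vectors, and it is kept unless the observed labels receive an extreme rank among them. The coverage is exact for every sample size. A distinctive feature of [1] is that a single array of uniform random numbers, the *stem sample*, serves all candidates.

The size of such regions has been studied for particular rankings. Pointwise consistency is proved in [1, 2, 3]. Uniform consistency and an exponential bound are proved in [1] for empirical risk minimization, under finite pseudo-dimension and an inverse Lipschitz condition. For linear regression, sample complexity bounds are given in [5]. These results do not say what the framework as a whole can achieve.

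For a single hypothesis, Monte Carlo calibration is known to cost little power [6, 7]. A small region requires more: all distant candidates must be rejected at once. In a rich class some candidate may fit the stem sample so well that its alternative labels look like the real ones. Distribution-free inference also has limits of its own, shown by Barber [8], Lee and Barber [9], and Müller, Luo and Barber [10], in which the birthday scale $k^2$ plays a central role. Those limits apply to every method, so they do not measure the cost of resampling.

In this paper we determine that cost up to logarithmic factors. Suppose that some distribution-free procedure attains a given radius with $k$ observations. The table shows how many observations a resampled region needs, in the worst case, to attain the same radius up to a constant factor. Constants are omitted and the confidence level is fixed.

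| Setting | Sufficient | Necessary |
|---|---|---|
| fixed $m$, arbitrary models | $k^3\log^2k$ | $k^3$ |
| fixed $m$, models bounded away from $\pm1$ | $k^{5/2}\log^4k$ | $k^{5/2}$ |
| $m$ a large multiple of $k\log k$ | $k^2\log k$ | $k^2$ |

To our knowledge, no bound independent of the model class was known before.

The closest earlier idea comes from robust statistics. Blanc, Lange, Malik and Tan [11] and Blanc and Valiant [12] use subsampling from a polynomially larger sample to remove the advantage of an adversary who sees the data before corrupting them. Our ranking also subsamples, as in bagging [13]. Their adversaries alter points within a budget, whereas ours selects a model from an arbitrary class after seeing the random numbers. Our proofs use the minimax-and-sampling technique found in [14, 15], the product criterion for testing convex hypotheses from [16], and chaining with brackets [17].

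## 2. Binary Classification

Let $\mathbb X$ be a measurable space, $\mathbb Y=\{-1,+1\}$ and $[n]=\{1,\dots,n\}$. For a distribution $\mu$ on $\mathbb X$ and $f:\mathbb X\to[-1,1]$, let $\mu\otimes f$ be the law of $(X,Y)$ with $X\sim\mu$ and $\mathbb E[Y\mid X]=f(X)$. We write $Ph=\int h\,dP$, and $P^k$ for the $k$-fold product of $P$. As in [1], the suprema, selections and events that occur are assumed measurable.

**A1.** The sample $\mathcal D_0=\{(X_i,Y_i)\}_{i=1}^n$ is i.i.d. with law $Q\otimes f_{\theta^*}$.

**A2.** The parameter $\theta^*$ lies in a known metric space $(\Theta,\Delta)$, which indexes known functions $f_\theta:\mathbb X\to[-1,1]$.

The size of a set $B\subseteq\Theta$ about a point $c$ is $\operatorname{rad}(B,c)=\sup_{\theta\in B}\Delta(\theta,c)$, with value $0$ for the empty set. The method to be matched is any map $\Gamma$ from $(\mathbb X\times\mathbb Y)^k$ to subsets of $\Theta$ with the following property.

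**A3** (distribution-free coverage). For all $\mu$ and $\theta$, we have $(\mu\otimes f_\theta)^k(\theta\in\Gamma)\ge3/4$.

We say that $\Gamma$ *has accuracy* $\varepsilon\ge0$ at $(Q,\theta^*)$ if
$$(Q\otimes f_{\theta^*})^k\big(\operatorname{rad}(\Gamma,\theta^*)\le\varepsilon\big)\ge3/4 .$$
The accuracy may vary with $(Q,\theta^*)$, so adaptive procedures are included.

Randomized procedures are covered too. Suppose both probabilities are at least $7/8$, and keep the parameters that are included with conditional probability above $1/2$ given the data. By Markov's inequality, this non-randomized procedure has both probabilities at least $3/4$.

## 3. Resampling for Classification

We recall the framework of [1]. Fix integers $1\le q<m$. The stem sample consists of independent variables $U_{i,j}$, $i\in[n]$, $j\in[m-1]$, uniform on $[-1,1]$ and independent of the data. With $\operatorname{sign}(0)=1$, the alternative samples are
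$$\mathcal D_j(\theta)=\big\{\big(X_i,\operatorname{sign}(f_\theta(X_i)+U_{i,j})\big)\big\}_{i=1}^n .$$
The $m$ datasets are tagged with the entries of an independent uniform permutation $\pi$, which makes them pairwise different.

A *ranking function* $\psi$ maps $m$ arguments to $[m]$. It is symmetric in the last $m-1$ arguments, and different members of a tuple receive different values when moved to the first position. We allow $\psi$ to depend on $\theta$. The resampled region is
$$\Theta_n^\psi=\big\{\theta:\psi\big(\mathcal D_0^\pi,\mathcal D_1^\pi(\theta),\dots,\mathcal D_{m-1}^\pi(\theta)\big)\le q\big\}.$$
The rank of exchangeable, pairwise different elements is uniform on $[m]$ [2, Lemma 1]. Hence $\mathbb P(\theta^*\in\Theta_n^\psi)=q/m$.

Any statistic $T(\mathcal D,\theta)$ defines a ranking: order the datasets by increasing $T$ and break ties by $\pi$. A parameter is then included exactly when at least $m-q$ alternative samples rank above the original one.

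## 4. Subsample-Based Construction

### 4.1. Subsample-Based Ranking

Our statistic compares the distance between a candidate and a point estimate with an error bound computed from the same dataset. Fix a map $\hat\theta$ such that $\hat\theta(z)\in\Gamma(z)$ whenever $\Gamma(z)$ is nonempty.

> **Algorithm 1** (Reference variable)
>
> *Inputs:* procedure $\Gamma$, dataset $\mathcal D$ of size $n\ge k$, parameter $\theta$.
>
> 1. Form $\lfloor n/k\rfloor$ consecutive blocks $z^{(b)}$ of size $k$, and let $c_b=\hat\theta(z^{(b)})$.
> 2. Let $r_b$ be the lower median of $\operatorname{rad}(\Gamma(z),c_b)$, where $z$ consists of $k$ draws with replacement from $\mathcal D$.
> 3. Return $T(\mathcal D,\theta)=\max_b\{\Delta(\theta,c_b)-r_b\}\in[-\infty,\infty)$.

Let $\Theta_n$ be the resulting region. Its construction uses neither $Q$ nor the accuracy of $\Gamma$.

**Theorem 4.1.** *Assume A1–A3. Then $\mathbb P(\theta^*\in\Theta_n)=q/m$. Suppose that $\Gamma$ has accuracy $\varepsilon$ at $(Q,\theta^*)$, and put $p_n=\mathbb P(\operatorname{rad}(\Theta_n,\theta^*)>3\varepsilon)$. With an absolute constant $C$, and a constant $C_\kappa$ depending only on $\kappa\in(0,1/2]$, the following hold.*

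*(a) If $n\ge Ck^3\log^2(2k)$, then $p_n\le(m+2)e^{-n/(256k)}$.*

*(b) If $|f_\theta|\le1-\kappa$ for all $\theta$ and $n\ge C_\kappa k^{5/2}\log^4(2k)$, then $p_n\le(m+2)n^{-k}$.*

*(c) If $m-q\ge Ck\log(2k)$ and $n\ge Ck^2\log(2km)$, then $p_n\le4e^{-n/(256k)}$.*

The proof is in Appendix C. As a consequence, resampled regions can be made strongly uniformly consistent whenever any distribution-free method is consistent.

**Corollary 4.2.** *Assume A1 and A2, and let $\Gamma_k$ satisfy A3 for every $k$. Fix $q<m$ and build $\Theta_n$ from $\Gamma_k$ with $k=\lfloor n^{1/4}\rfloor$. At every $(Q,\theta^*)$ where $\operatorname{rad}(\Gamma_k,\theta^*)\to0$ in probability, $\operatorname{rad}(\Theta_n,\theta^*)\to0$ almost surely.*

### 4.2. A Uniform Law for the Stem Sample

The difficulty in Theorem 4.1 is to control the alternative samples of all candidates at once. Given the inputs, a candidate is a vector $f\in[-1,1]^n$, and an observation is a point of $S=[n]\times\mathbb Y$. For independent uniform variables $U_1,\dots,U_n$ on $[-1,1]$, let
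$$R_f=\frac1n\sum_{i=1}^n\delta_{(i,\operatorname{sign}(f_i+U_i))}.$$

**Definition 4.3** (deceptive vector). Fix $\varphi:S^k\to[0,1]$. A vector $f$ is *accepted* if $(\mu\otimes f)^k\varphi\ge3/4$ for every distribution $\mu$ on $[n]$. It is *deceptive* if it is accepted and $R_f^k\varphi\le1/2$.

**Theorem 4.4.** *For every $\varphi:S^k\to[0,1]$ the following hold.*

*(a) A deceptive vector exists with probability at most*
$$\exp\Big(516k^2\log^2(4n)-\frac n{128k}\Big).$$

*(b) Let $\kappa\in(0,1/2]$ and $n\ge C_\kappa k^{5/2}\log^4(2k)$. A deceptive vector in $[-1+\kappa,1-\kappa]^n$ exists with probability at most $(4n)^{-3k}$.*

The proofs are in Appendices A and B. No such statement holds if acceptance is required only for the uniform $\mu$. For example, let $f_i=0$ when $U_i\in[-1/2,0)$ and $f_i=1/2$ otherwise. This vector has mean about $3/8$, yet it generates the same labels as the zero vector. Validity under *every* input distribution is what replaces a complexity assumption.

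## 5. Lower Bounds

The next theorem applies to every ranking function, including those designed with knowledge of $Q$ and $\theta^*$.

**Theorem 5.1.** *Let $k\ge400$. There are a finite input space, a distribution $Q$, a finite model class with the $L_2(Q)$ metric, a parameter $\theta^*$, and a procedure $\Gamma$ satisfying A3 with accuracy $0$ at $(Q,\theta^*)$, such that for all $n$, $m$, $q$ and $\psi$,*
$$\mathbb P\Big(\operatorname{rad}(\Theta_n^\psi,\theta^*)>\tfrac12\operatorname{diam}\Theta\Big)\ \ge\ \frac qm\Big(1-\frac{100\,n\min(1,m\eta)}{k^2}\Big),$$
*where $\eta=4/k$. There is also such a class with $|f_\theta|\le1/2$ for all $\theta$, for which the bound holds with $\eta=5/\sqrt k$.*

The proof is in Appendix D. The two classes require sample sizes of order $k^2+k^3/m$ and $k^2+k^{5/2}/m$, respectively. All three exponents in Theorem 4.1 are therefore optimal, even if the factor $3$ is replaced by any other constant. The number of resamples in part (c) is also optimal up to logarithms.

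## 6. Discussion

The resampling framework of [1] can match the radius of any distribution-free confidence procedure, and its worst-case cost has two sources. Keeping the observed inputs in every dataset raises the sample size from $k$ to $k^2$. Calibrating with a fixed number of columns of the stem sample costs a further factor $k$, or $\sqrt k$ when labels are never nearly deterministic. For a particular class a tailored ranking may do much better.

The logarithmic gaps remain open, and so does the question whether $k^2+k^3/m$ is the right order for $1\ll m\ll k$. Our results concern sample size, and we make no claim of computational efficiency.

## Appendix A: Proof of Theorem 4.4(a)

In all appendices $\ell=\log(4n)$, and $\nu_{i,t}$ is the distribution on $\{i\}\times\mathbb Y$ whose label has mean $t$. Thus $\mu\otimes f=\sum_i\mu_i\nu_{i,f_i}$.

We first show that every deception is witnessed by a function of one observation, taken from a short list.

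**Lemma A.1.** *There is a set $\mathcal W$ of at most $\exp(514k^2\ell^2)$ functions $w:S\to[1,\sqrt2]$, depending only on $\varphi$, with the following property. For every accepted $f$ and every distribution $R$ on $S$ with $R^k\varphi\le1/2$, some $w\in\mathcal W$ satisfies*
$$(Rw)\,\max_i\nu_{i,f_i}(1/w)\le e^{-1/(128k)}. \tag{1}$$

*Proof.* Let $M=\lceil384k\ell\rceil$ and $L=\lceil128k\ell\rceil$. Call the empirical measure of $M$ points of $S$ a *pool*. Given pools $R_1,\dots,R_k$, define $u_t:S^t\to[1,\sqrt2]$ backwards by
$$u_k=\sqrt{1+\varphi},\qquad u_{t-1}(z_{<t})^2=R_t\big[u_t(z_{<t},\cdot)^2\big].$$
Call the functions $u_t(z_{<t},\cdot)$, $t\in[k]$, the *sections* of these pools. There are at most $(2n)^k$ of them.

Let $\mathcal W$ consist of all geometric means of $L$ sections that come from a common list of pools. Then
$$|\mathcal W|\le(2n)^{kM+kL}\le\exp(514k^2\ell^2).$$
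Now fix $f$ and $R$ as in the statement.

*Step 1: choice of the pools.* Draw all pool points independently from $R$, and put
$$a_t(z)=\frac{R\,u_t(z_{<t},\cdot)}{u_{t-1}(z_{<t})},\qquad G=\max_{z\in S^k}\prod_{t=1}^ka_t(z).$$
Fix $z$ and $t$, and condition on $R_{t+1},\dots,R_k$. Let
$$v=\frac{u_t(z_{<t},\cdot)}{R\,u_t(z_{<t},\cdot)},\qquad \xi=v^2-1\in[-1/2,1].$$
Since $Rv=1$, we have $R\xi=R(v-1)^2$. Also $\xi^2\le6(v-1)^2$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ therefore gives $Re^{-\xi/6}\le1$.

Moreover, $a_t(z)=(1+R_t\xi)^{-1/2}\le\max(1,e^{-R_t\xi})$. Consequently
$$\mathbb E\big[a_t(z)^{M/6}\mid R_{t+1},\dots,R_k\big]\le1+(Re^{-\xi/6})^M\le2 .$$
The factor $a_t(z)$ depends only on $R_t,\dots,R_k$. Integrating out $R_1,R_2,\dots$ in this order and summing over $z$ gives $\mathbb EG^{M/6}\le(4n)^k$. By Jensen's inequality, $\mathbb E\log G\le6k\ell/M\le1/64$.

By independence of the pools, $\mathbb Eu_0^2=1+R^k\varphi\le3/2$, so $\mathbb E\log u_0\le\frac12\log\frac32$. We may thus fix pools for which
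$$u_0G\le\sqrt{3/2}\;e^{1/64}. \tag{2}$$

*Step 2: one section for each $\mu$.* Let $\nu=\mu\otimes f$. Since $1/(1+x)\le1-x/2$ on $[0,1]$ and $f$ is accepted, the Cauchy–Schwarz inequality gives $\nu^k(1/u_k)\le\sqrt{5/8}$. By (2),
$$\int\prod_{t=1}^k\frac{R\,u_t(z_{<t},\cdot)}{u_t(z_{\le t})}\,\nu^k(dz)
=\int\frac{u_0}{u_k(z)}\prod_{t=1}^ka_t(z)\,\nu^k(dz)
\le\sqrt{15/16}\;e^{1/64}\le e^{-1/64}.$$
Put $\rho=e^{-1/(64k)}$. If every section $u$ had $(Ru)\,\nu(1/u)>\rho$, then integrating successively over $z_k,\dots,z_1$ would make the left side exceed $\rho^k=e^{-1/64}$. Hence some section has $(Ru)\,\nu(1/u)\le\rho$.

*Step 3: one function for all $\mu$.* The last expression is linear in $\mu$. By the minimax theorem, there is a distribution $\Lambda$ on the sections such that
$$\mathbb E_{u\sim\Lambda}\big[(Ru)\,\nu_{i,f_i}(1/u)\big]\le\rho\qquad\text{for every }i.$$
Averaging over $L$ independent draws from $\Lambda$ shows that some sections $u^{(1)},\dots,u^{(L)}$ satisfy
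$$\sum_{i=1}^n\prod_{l=1}^L(Ru^{(l)})\,\nu_{i,f_i}(1/u^{(l)})\le n\rho^L .$$
Let $w$ be their geometric mean. Hölder's inequality, applied to both factors, bounds the left side of (1) by $n^{1/L}\rho\le e^{-1/(128k)}$. ∎

*Proof of Theorem 4.4(a).* Consider the pairs $(w,\tau)$, with $w\in\mathcal W$ and $\tau\in\{e^{-l/n}:l=0,\dots,n\}$, for which all the closed intervals
$$J_i=\{t\in[-1,1]:\nu_{i,t}(1/w)\le\tau\}$$
are nonempty. Let $t_i$ be the right endpoint of $J_i$ if $w(i,1)\le w(i,-1)$, and the left endpoint otherwise. The variable
$$E_{w,\tau}=\prod_{i=1}^n\frac1{\tau\,w(i,\operatorname{sign}(t_i+U_i))}$$
has mean at most $1$.

Suppose that $f$ is deceptive. Take $w$ from Lemma A.1 with $R=R_f$, and round $\max_i\nu_{i,f_i}(1/w)$ up to a grid point $\tau$. Then $f_i\in J_i$ for all $i$. Since $t\mapsto\operatorname{sign}(t+U_i)$ is nondecreasing, the choice of $t_i$ gives
$$w(i,\operatorname{sign}(t_i+U_i))\le w(i,\operatorname{sign}(f_i+U_i)).$$
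By the inequality of arithmetic and geometric means and (1),
$$E_{w,\tau}\ge(\tau R_fw)^{-n}\ge e^{n/(128k)-1}.$$
Markov's inequality and a union bound over at most $(n+1)|\mathcal W|$ pairs finish the proof. ∎

## Appendix B: Proof of Theorem 4.4(b)

Here $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\kappa$. Put $\bar\kappa=1-\kappa$ and $\alpha=1/(1024k)$. Let $\lambda$ and $\bar\lambda$ be the uniform distributions on $S$ and $[n]$.

Symmetrizing $\varphi$ does not affect Definition 4.3, so assume that $\varphi$ is symmetric. A fraction of about $\kappa$ of the resampled labels are fair coins that no candidate can influence. Accordingly, define
$$\tilde\varphi(z)=\Big(\bigotimes_{t=1}^k(\kappa\lambda+\bar\kappa\delta_{z_t})\Big)\varphi .$$

**Lemma B.1.** *There are a set $H_1$ of functions on $S$ and a set $H_2$ of functions on $[n]$, also regarded as functions on $S$, that depend only on $\varphi$ and $\kappa$ and have the following properties.*

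*(i) Together they have at most $(4n)^k$ members, each with $|h|\le1$, $\lambda h=0$ and $\lambda h^2\le1/(\kappa k)$.*

*(ii) Let $f\in[-\bar\kappa,\bar\kappa]^n$ be accepted, let $g=f/\bar\kappa$, and let $R$ be a distribution on $S$ with $R^k\tilde\varphi\le5/8$. For every $\mu$, either $(\mu\otimes g-R)h\ge2\alpha$ for some $h\in H_1$, or $\mu h\ge2\alpha$ for some $h\in H_2$.*

*Proof.* Let $H_1$ consist of the functions $\tilde\varphi(\cdot,z_2,\dots,z_k)$, centered under $\lambda$. If a symmetric $[0,1]$-valued function of $b+1$ i.i.d. variables is averaged over $b$ of them, the result has variance at most $1/(b+1)$, by Bessel's inequality. In $\tilde\varphi$, the number $B$ of arguments among $z_2,\dots,z_k$ that are replaced by draws from $\lambda$ is binomial with parameters $k-1$ and $\kappa$. Convexity of the variance gives
$$\lambda h^2\le\mathbb E\frac1{B+1}\le\frac1{\kappa k}.$$

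To define $H_2$, choose $1\le t\le b\le k$, points $z_{b+1},\dots,z_k$, and indices $i_1,\dots,i_{t-1}$. Let $\chi:[n]^b\to[0,1]$ be obtained from $\varphi(\cdot,z_{b+1},\dots,z_k)$ by averaging over $b$ fair labels. Let $\chi_s$ be the average of $\chi$ over its last $b-s$ arguments under $\bar\lambda$. Put
$$a=\log\frac{1+\chi_t(i_{<t},\cdot)/16}{1+\chi_{t-1}(i_{<t})/16},\qquad h=\frac{a-\bar\lambda a}{1+k\bar\lambda a^2}.$$
Then $|a|\le1/16$, $|h|\le1$ and $\bar\lambda h^2\le1/k$. The two sets have at most $(1+k^2)(2n)^{k-1}\le(4n)^k$ members. This proves (i).

For (ii), suppose first that $(\mu\otimes g)^k\tilde\varphi\ge11/16$. Replacing the factors of $R^k$ by $\mu\otimes g$ one at a time yields $h\in H_1$ with $(\mu\otimes g-R)h\ge1/(16k)$.

Otherwise, since $\mu\otimes f=\kappa(\mu\otimes0)+\bar\kappa(\mu\otimes g)$, we have
$$\big(\kappa(\mu\otimes0)+\bar\kappa(\mu\otimes g)\big)^k\varphi-\big(\kappa\lambda+\bar\kappa(\mu\otimes g)\big)^k\varphi\ge1/16 .$$
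Expanding both products gives a function $\chi$ as above with $\mu^b\chi-\chi_0\ge1/16$. Because $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$,
$$\mu^b\log(1+\chi/16)-\log(1+\chi_0/16)\ge1/512 .$$
Telescoping over $t$ gives a function $a$ as above with $\mu a\ge1/(512k)$.

Finally, $\bar\lambda e^a=1$ and $e^x\ge1+x+x^2/3$ on $[-1,1]$, so $\bar\lambda a\le-\bar\lambda a^2/3$. Hence
$$\mu h\ge\frac{1/(512k)+\bar\lambda a^2/3}{1+k\bar\lambda a^2}\ge2\alpha .\qquad∎$$

**Lemma B.2.** *Let $H$ be a set of at most $2(4n)^k$ functions on $S$ with $|h|\lesssim1$ and $\lambda h^2\lesssim1/k$. Let $I\subseteq[n]$, and let $V_i$, $i\in I$, be independent and uniform on $[-1,1]$. If $n\ge C_\kappa k^{5/2}\log^4(2k)$, then with probability at least $1-(4n)^{-4k}$,*
$$\sum_{i\in I}F(i,\operatorname{sign}(g_i+V_i))>-\alpha n/4$$
*for all $F\in\operatorname{conv}H$ and $g\in[-1,1]^n$ such that $\nu_{i,g_i}F\ge0$ for every $i\in I$.*

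*Proof. Step 1: removing $g$.* Let $\beta_i=(F(i,1)-F(i,-1))/2$, and define
$$\Psi_i^F(v)=\begin{cases}\max_yF(i,y),&\text{if }\nu_{i,-v}F<0,\\ \min_yF(i,y),&\text{otherwise.}\end{cases}$$
Moments of such functions refer to a uniform $v\in[-1,1]$.

If $\nu_{i,-v}F<0\le\nu_{i,g_i}F$, then $\beta_i(g_i+v)>0$. Under the constraint of the lemma we therefore have, for $i\in I$,
$$F(i,\operatorname{sign}(g_i+v))\ge\Psi_i^F(v),\qquad\mathbb E\Psi_i^F\ge0. \tag{3}$$
The second claim is clear if $\min_yF(i,y)\ge0$. Otherwise $\nu_{i,t}F=0$ for some $t\in[-1,1]$, and $\Psi_i^F(v)=F(i,\operatorname{sign}(t+v))$ almost everywhere, which has mean zero.

If $\max_y|F'(i,y)-F(i,y)|\le w$, then
$$|\Psi_i^{F'}(v)-\Psi_i^F(v)|\le w+2|\beta_i|\,\mathbb I(|\nu_{i,-v}F|\le w). \tag{4}$$
For $\beta_i\ne0$ the indicator has mean at most $w/|\beta_i|$. So the right side has mean at most $3w$ and second moment at most $2w^2+8|\beta_i|w$.

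*Step 2: brackets.* Let $\epsilon_s=2^{-s}k^{-1/2}$ and $L_s=\lceil\ell/\epsilon_s\rceil$ for $s\ge0$. To a list $h_1,\dots,h_{L_s}\in H$ attach the box of all $F'$ satisfying
$$\Big|F'-\frac1{L_s}\sum_lh_l\Big|\le2\Big(\frac{\epsilon_s}{L_s}\sum_lh_l^2\Big)^{1/2}+C'\epsilon_s\qquad\text{on }S.$$
For a suitable $C'\lesssim1$, every $F\in\operatorname{conv}H$ lies in a box of each level. Indeed, sample the list from a mixture representing $F$, and apply Lemma E.2 with $x=2\ell$ at the $2n$ points of $S$.

Let $w_{s,i}$ be the larger of the two side lengths of a box at index $i$. Then
$$\frac1n\sum_iw_{s,i}^2\lesssim\epsilon_s/k+\epsilon_s^2. \tag{5}$$
Let $s_*$ be the first level with $\epsilon_s\le c_*/k$. By (5) we can choose $c_*\in(0,1)$, depending only on $\kappa$, so that
$$3\sum_iw_{s_*,i}\le\alpha n/8. \tag{6}$$
Then $s_*\lesssim\log(2k)$, and the right side of (5) is $\lesssim\epsilon_s^2$ for $s\le s_*$.

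For each $F$, fix one box containing it at each level. Let $\Psi_{s,i}$ be the maximum, over the levels $s'\le s$, of the pointwise infimum of $\Psi_i^{F'}$ over the box of level $s'$. Then
$$\Psi_{0,i}\le\Psi_{1,i}\le\dots\le\Psi_{s_*,i}\le\Psi_i^F .$$
We have $\sum_i\beta_i^2\lesssim n/k$. By (4), (5) and the Cauchy–Schwarz inequality,
$$\sum_i\mathbb E(\Psi_i^F-\Psi_{s,i})^2\lesssim n\epsilon_sk^{-1/2}. \tag{7}$$
As $F$ varies, the number of possible sequences of boxes up to level $s$ is at most $|H|^{L_0+\dots+L_s}\le\exp(8k\ell^2/\epsilon_s)$.

*Step 3: chaining.* For $1\le s\le s_*$, the increments $\Psi_{s,i}-\Psi_{s-1,i}$ lie between $0$ and $\Psi_i^F-\Psi_{s-1,i}$. Apply Lemma E.3 with (7), and take a union bound over the sequences of boxes. Except with probability $e^{-5k\ell}$, each sum of increments over $I$, evaluated at the $V_i$, falls below its mean by
$$\lesssim\big(n\epsilon_sk^{-1/2}\cdot k\ell^2/\epsilon_s\big)^{1/2}=k^{1/4}\ell\sqrt n .$$

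At level $0$ we have $|\Psi_{0,i}|\le\max_y|F(i,y)|+w_{0,i}$. Thus $|\Psi_{0,i}|\lesssim1$ and $\sum_i\mathbb E\Psi_{0,i}^2\lesssim n/k$. Bernstein's inequality and a union bound give a deviation $\lesssim k^{1/4}\ell\sqrt n+k^{3/2}\ell^2$, with the same exceptional probability.

By (3), (4) and (6), $\sum_{i\in I}\mathbb E\Psi_{s_*,i}\ge-\alpha n/8$. The sum in the lemma is therefore at least
$$-\alpha n/8-C''\big(k^{1/4}\ell\sqrt n\,\log(2k)+k^{3/2}\ell^2\big),\qquad C''\lesssim1 .$$
For large $C_\kappa$ this exceeds $-\alpha n/4$, and $(s_*+1)e^{-5k\ell}\le(4n)^{-4k}$. ∎

*Proof of Theorem 4.4(b).* Let $I=\{i:|U_i|\le\bar\kappa\}$. Put $W_i=\star$ for $i\in I$, and $W_i=(i,\operatorname{sign}U_i)$ otherwise. The $W_i$ are independent, and their average law is $\kappa\lambda+\bar\kappa\delta_\star$. Let $P_W$ be their empirical measure.

For $z\in S^k$, let $\varphi_z$ be the function on $(S\cup\{\star\})^k$ that replaces a star in position $t$ by $z_t$ and then applies $\varphi$. By Hoeffding's inequality and Lemma E.1, the following hold except with probability $4(4n)^ke^{-cn/k}$, where $c>0$ depends only on $\kappa$:
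$$|I|\ge n/4,\qquad\sum_{i\in I}h(i)\le\alpha n/4\quad(h\in H_2),\qquad P_W^k\varphi_z\ge\tilde\varphi(z)-1/8\quad(z\in S^k).$$
Condition on such an outcome of $W$. The variables $V_i=U_i/\bar\kappa$, $i\in I$, are independent and uniform on $[-1,1]$.

Suppose that $f\in[-\bar\kappa,\bar\kappa]^n$ is deceptive, and put $g=f/\bar\kappa$. Let $R$ be the empirical measure of the points $(i,\operatorname{sign}(g_i+V_i))$, $i\in I$. Outside $I$ the labels generated by $f$ equal $\operatorname{sign}U_i$. Hence
$$R_f^k\varphi=\int P_W^k\varphi_z\,R^k(dz),$$
which implies $R^k\tilde\varphi\le5/8$.

We also have $Rh\le\alpha$ for $h\in H_2$. By Lemma B.1, for every $\mu$ some $h\in H_1\cup H_2$ has $(\mu\otimes g-R)h\ge\alpha$. By the minimax theorem, some $\bar h\in\operatorname{conv}(H_1\cup H_2)$ satisfies $\nu_{i,g_i}\bar h\ge R\bar h+\alpha$ for all $i$.

Put $F=\bar h-R\bar h-\alpha$. Since $R\le8\lambda$, we have $|R\bar h+\alpha|\le c_0:=\sqrt{8/(\kappa k)}+\alpha$. So $F$ lies in the convex hull of the non-random set $H=\{h\pm c_0:h\in H_1\cup H_2\}$. It satisfies $\nu_{i,g_i}F\ge0$ for all $i$, and
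$$\sum_{i\in I}F(i,\operatorname{sign}(g_i+V_i))=-\alpha|I|\le-\alpha n/4 .$$
By Lemma B.2, such a pair $(F,g)$ exists with conditional probability at most $(4n)^{-4k}$. For large $C_\kappa$ the two exceptional probabilities sum to at most $(4n)^{-3k}$. ∎

## Appendix C: Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Exact coverage holds for every ranking. In all three parts we may assume $n\ge16k^2$.

*The original sample.* With probability at least $1/2$, a block $z$ satisfies both $\theta^*\in\Gamma(z)$ and $\operatorname{rad}(\Gamma(z),\theta^*)\le\varepsilon$. So, except with probability $2^{-\lfloor n/k\rfloor}$, some center $c_b$ is within $\varepsilon$ of $\theta^*$.

By Lemma E.1, except with probability $2e^{-n/(256k)}$, at least $5/8$ of the subsamples have $\operatorname{rad}(\Gamma(z),\theta^*)\le\varepsilon$. On both events $r_b\le2\varepsilon$. Hence, except with probability $3e^{-n/(256k)}$,
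$$T(\mathcal D_0,\theta)>0\qquad\text{whenever }\Delta(\theta,\theta^*)>3\varepsilon. \tag{8}$$
Under (8), such a $\theta$ can belong to $\Theta_n$ only if $T(\mathcal D_j(\theta),\theta)>0$ for at least $m-q$ indices $j$.

*The alternative samples.* Condition on the inputs, and read $(i,y)\in S$ as the observation $(X_i,y)$. Let $\Phi$ be the set of functions
$$\varphi(z)=\mathbb I\big(\operatorname{rad}(\Gamma(z),c)>r\big),\qquad c=\hat\theta(z'),\quad r=\operatorname{rad}(\Gamma(z''),c),\quad z',z''\in S^k .$$
It has at most $(2n)^{2k}$ members and does not depend on the stem sample.

Suppose that $T(\mathcal D_j(\theta),\theta)>0$. Then $\Delta(\theta,c_b)>r_b$ for some block of $\mathcal D_j(\theta)$, and the pair $(c_b,r_b)$ defines a function $\varphi\in\Phi$. We have $\varphi(z)=1$ whenever $\theta\in\Gamma(z)$, so by A3 the vector $f=(f_\theta(X_i))_{i\le n}$ is accepted. Since $r_b$ is a median, $R_f^k\varphi\le1/2$. Thus $f$ is deceptive for $\varphi$ and the $j$th column of the stem sample.

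Parts (a) and (b) follow from Theorem 4.4 by a union bound over $j$ and $\Phi$. Explicitly, in the two cases $p_n-3e^{-n/(256k)}$ is at most
$$(m-1)\exp\Big(518k^2\ell^2-\frac n{128k}\Big)\qquad\text{and}\qquad(m-1)(4n)^{-k}.$$

*Part (c).* Divide $[-1,1]^n$ into $(64k)^n$ cubes of side $1/(32k)$. Fix a column $j$, a function $\varphi\in\Phi$, and a cube that contains an accepted vector $f^\circ$. By Lemma E.1, $R_{f^\circ}^k\varphi\ge5/8$ except with probability $2e^{-n/(256k)}$.

Vectors in the cube can generate different labels only at indices where $-U_{i,j}$ falls in the $i$th side. By the Chernoff bound there are at most $n/(32k)$ such indices, except with probability $e^{-n/(192k)}$. On both events, $R_f^k\varphi\ge5/8-1/32>1/2$ throughout the cube.

For large $C$, a given cube therefore contains a vector deceptive for column $j$ and some member of $\Phi$ with probability at most
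$$3(2n)^{2k}e^{-n/(256k)}\le m^{-1}e^{-n/(512k)}.$$
The columns are independent, and there are at most $m^{m-q}$ ways to choose $m-q$ of them. So the probability that this happens in some cube for $m-q$ columns is at most
$$(64k)^ne^{-(m-q)n/(512k)}\le e^{-n}.$$
Together with (8), this proves (c). ∎

*Proof of Corollary 4.2.* Fix $\varepsilon>0$. For large $n$, the procedure $\Gamma_k$ has accuracy $\varepsilon$ and Theorem 4.1(a) applies. The bounds $(m+2)\exp(-n^{3/4}/256)$ are summable, so the Borel–Cantelli lemma gives the claim. ∎

## Appendix D: Proof of Theorem 5.1

*The classes.* Let $Q$ be uniform on $\mathbb X=[4k^2]$, and let $D=\lfloor k^2/100\rfloor$. Take $(a,\eta)=(-1,4/k)$ for the first class and $(a,\eta)=(0,5/\sqrt k)$ for the second. The class consists of $f_{\theta^*}\equiv a$ and the functions
$$f_A(x)=a+2\eta\,\mathbb I(x\notin A),\qquad A\subseteq\mathbb X,\quad|A|\le D .$$
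Its diameter is $2\eta$, and every $f_A$ is at distance more than $\eta$ from $f_{\theta^*}$.

*The procedure.* Let $\Gamma=\{\theta^*\}$ if the $k$ inputs are distinct and the labels pass a test, and let $\Gamma=\Theta$ otherwise. For the first class the test is that all labels are $-1$. For the second it is that their mean is at most $\eta/2$.

Under $Q\otimes f_{\theta^*}$, an input repeats with probability at most $1/8$, and the label test fails with probability at most $e^{-25/8}<1/8$. So $\Gamma$ has accuracy $0$.

The parameter $\theta^*$ is always covered. To verify A3 for $f_A$, consider two cases.

- If $\mu(A)<1/2$, the label test is passed with probability at most $(1-2/k)^k$ in the first class and at most $e^{-25/8}$ in the second. Both are below $1/4$.
- If $\mu(A)\ge1/2$, the number $N$ of inputs in $A$ is at least $k/4$, except with probability $e^{-k/8}$. Given $N$, these inputs are most likely to be distinct when they are uniform on $D$ points, by Maclaurin's inequality. For $N\ge k/4$ that probability is at most $e^{-N(N-1)/(2D)}\le e^{-3}$. The total is below $1/4$.

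*A false candidate with uniform rank.* We may generate the observed labels as $Y_i=\operatorname{sign}(a+U_{i,0})$, using one more independent column of uniform variables. Define
$$\hat A=\big\{X_i:\ -U_{i,j}\in[a,a+2\eta]\text{ for some }j\in\{0,\dots,m-1\}\big\}.$$
Then $\mathbb E|\hat A|\le n\min(1,m\eta)$, so Markov's inequality gives
$$\mathbb P(|\hat A|>D)\le100\,n\min(1,m\eta)/k^2 .$$

Fix $A$ with $|A|\le D$ and $\mathbb P(\hat A=A)>0$. On the event $\{\hat A=A\}$, the functions $f_A$ and $f_{\theta^*}$ generate identical alternative samples. Indeed, they agree on $A$, and at every other observed input no $-U_{i,j}$ lies between their values.

This event is invariant under permutations of the $m$ columns. Conditionally on it, the tagged datasets used to test $f_A$ are therefore exchangeable and pairwise different. The rank of $f_A$ is then uniform, so $f_A$ is included with conditional probability $q/m$. Summing over $A$ proves the theorem. ∎

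## Appendix E: Standard Results Used in the Proofs

Besides the minimax theorem for finite games and the usual inequalities of Hoeffding, Chernoff and Bernstein, we use the following.

**Lemma E.1.** *Let $W_1,\dots,W_n$ be independent, with empirical measure $P_W$ and average law $\bar P$. If $\chi$ is a $[0,1]$-valued function of $k$ arguments and $n\ge16k^2$, then*
$$\mathbb P\big(|P_W^k\chi-\bar P^k\chi|>1/8\big)\le2e^{-n/(256k)}.$$

*Proof.* Let $\mathcal U$ be the average of $\chi(W_{i_1},\dots,W_{i_k})$ over distinct indices. Both $|P_W^k\chi-\mathcal U|$ and $|\bar P^k\chi-\mathbb E\mathcal U|$ are at most $k^2/(2n)\le1/32$. Hoeffding's bound for U-statistics of independent variables [18, Section 5] states that
$$\mathbb P(|\mathcal U-\mathbb E\mathcal U|\ge x)\le2e^{-2\lfloor n/k\rfloor x^2}.$$
Take $x=1/16$. ∎

**Lemma E.2** ([19, Theorem 1]). *Let $\xi_1,\dots,\xi_L$ be i.i.d. in an interval of length $b$, with sample mean $\bar\xi$ and $\hat\sigma^2=\frac1L\sum_l(\xi_l-\bar\xi)^2$. For $x>0$, with probability at least $1-3e^{-x}$,*
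$$|\bar\xi-\mathbb E\xi_1|\le\sqrt{2\hat\sigma^2x/L}+3bx/L .$$

**Lemma E.3.** *For independent nonnegative $\xi_i$ and $x>0$,*
$$\mathbb P\Big(\sum_i(\xi_i-\mathbb E\xi_i)\le-x\Big)\le\exp\Big(-\frac{x^2}{2\sum_i\mathbb E\xi_i^2}\Big).$$

This is the Chernoff bound combined with $e^{-u}\le1-u+u^2/2$ for $u\ge0$.

## References

1. A. Tamás and B. Cs. Csáji. Resampled confidence regions with exponential shrinkage for the regression function of binary classification. arXiv:2308.01835.
2. B. Cs. Csáji and A. Tamás. Semi-parametric uncertainty bounds for binary classification. arXiv:1903.09790.
3. A. Tamás and B. Cs. Csáji. Exact distribution-free hypothesis tests for the regression function of binary classification via conditional kernel mean embeddings. arXiv:2103.05126.
4. B. Cs. Csáji, M. C. Campi and E. Weyer. Sign-Perturbed Sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. *IEEE Trans. Signal Process.* 63, 2015.
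5. Sz. Szentpéteri and B. Cs. Csáji. Sample complexity of the Sign-Perturbed Sums method. arXiv:2409.01243.
6. K.-H. Jöckel. Finite sample properties and asymptotic efficiency of Monte Carlo tests. *Ann. Statist.* 14, 1986.
7. C. Domingo-Enrich, R. Dwivedi and L. Mackey. Cheap permutation testing. arXiv:2502.07672.
8. R. F. Barber. Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14, 2020.
9. Y. Lee and R. F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*, 2021.
10. M. M. Müller, Y. Luo and R. F. Barber. Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765.
11. G. Blanc, J. Lange, A. Malik and L.-Y. Tan. On the power of adaptivity in statistical adversaries. *COLT*, 2022.
12. G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.
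13. L. Breiman. Bagging predictors. *Mach. Learn.* 24, 1996.
14. L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
15. S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM* 63, 2016.
16. A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Stat.* 9, 2015.
17. M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15, 1987.
18. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
19. J.-Y. Audibert, R. Munos and Cs. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.* 410, 2009.
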